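\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Up}{\mathcal{U}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\hi}[1]{\overline{#1}}
\newcommand{\asu}{\preccurlyeq_u}

\begin{document}

\title{Complete Abstraction Pairs for Monotone Control Systems: A Proof by One Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saoud, Makdesi, Maghenem, Girard and Arcak proved that a monotone control system lies between its upper- and lower-sparse abstractions, in the sense of strong upper alternating simulation. Their setting has a lower-closed state set, an interval of inputs and a finite union of intervals of disturbances, and an input is enabled when all its successors remain in the state set. We give a shorter proof in this setting. One inequality shows that \emph{every} upper abstraction simulates \emph{every} lower abstraction, even on a different partition. The system is itself both an upper and a lower abstraction, with points as cells, so the two halves of their theorem are instances of this comparison. We also derive the consequences for controllers under lower-closed specifications. Under the additional hypotheses they require, we recover the bound on the gap between the abstractions and the extension to sampled data.
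\end{abstract}

\section{Introduction}

Symbolic control replaces a continuous plant by a finite model, called an \emph{abstraction}, on which controllers can be computed \cite{tabuada}. A simulation relation in one direction carries these controllers back to the plant. A relation in the other direction is needed to conclude that, when the computation fails, the plant has no controller either.

For a monotone system $S_\Sigma$ with a lower-closed state set, Saoud, Makdesi, Maghenem, Girard and Arcak \cite{source} obtain the two directions from two abstractions. The upper-sparse abstraction $\Up_\Sigma$ evaluates the dynamics at the upper corner of each cell of a partition, and the lower-sparse abstraction $\Lo_\Sigma$ at the lower corner. Their main result \cite[Theorem~2]{source}, whose hypotheses are recalled in Section~\ref{sec:prelim}, is
\begin{equation}\label{eq:main}
\Up_\Sigma \asu^0 S_\Sigma \asu^0 \Lo_\Sigma ,
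\end{equation}
where $\asu^0$ is their \emph{approximate strong upper alternating simulation} (ASUAS) at precision zero. Their proof is elementary. It takes the two halves in turn, each with its own relation, and within each half it argues once for enabled inputs and once for successors.

The point of this note is that the two halves are the same statement. The model to keep in mind is Darboux's observation that any lower sum of a function is at most any upper sum, whatever the two partitions. We prove that
\[
\Up(\pi_2)\asu^0\Lo(\pi_1)
\]
for the upper and lower abstractions on any two discretizations $\pi_2$ and $\pi_1$. The discretization into single points has $S_\Sigma$ as both of its abstractions, and substituting it on either side gives \eqref{eq:main}. One relation and one use of monotonicity thus replace the two relations and four monotonicity arguments of \cite{source}. The hypothesis of a common partition is dropped, and $\Up_\Sigma\asu^0\Lo_\Sigma$ is obtained without a transitivity result.

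\textbf{Related work:} The ASUAS relation, the abstraction pair and the statement \eqref{eq:main} come from \cite{source}, which contains the only earlier proof of \eqref{eq:main} known to us. Our relation reduces to the two used there when one side consists of points. Sparse abstractions and directed alternating simulations were introduced by Kim, Arcak and Seshia \cite{kim}. Bounding the image of a cell by the images of its corners is older \cite{moor}, and reductions to extremal inputs or disturbances are used in \cite{ivanova,saoudarcak}. Regarding concrete states as one-point cells is also a known device; see \cite[Section~VI]{reissig}. Our contribution is the comparison across discretizations and its use to prove \eqref{eq:main}. No proof below relies on a cited result.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:rel} recalls ASUAS and its meaning for controllers. The proof of \eqref{eq:main} is in Section~\ref{sec:proof} and uses only definitions from the earlier sections. Sections~\ref{sec:gap} and~\ref{sec:data} treat the companion results \cite[Theorems~3 and~4]{source}. Section~\ref{sec:example} gives an example on transitions that leave the state set.

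\textbf{Notation.} Vectors are ordered componentwise and sequences termwise. We write $[a,b]=\{x: a\le x\le b\}$, and $Y^\omega$ for the set of infinite sequences in $Y$. The sets ${\downarrow}A$ and ${\uparrow}A$ consist of the points below, respectively above, some point of $A$. A set $A\subseteq E$ is \emph{lower closed in} $E$ if $E\cap{\downarrow}A=A$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Transition systems}

A \emph{transition system} $S=(X,X^o,U,\Delta,Y,H)$ has states $X$, initial states $X^o\subseteq X$, a compact input set $U\subseteq\mathbb{R}^m$, successor sets $\Delta(s,u)\subseteq X$, and an output map $H:X\to Y\subseteq\mathbb{R}^n$. An input $u$ is \emph{enabled} at $s$ if $\Delta(s,u)\neq\emptyset$. A \emph{trajectory} is an infinite sequence of states that starts in $X^o$ and moves at each step to a successor under some input.

\subsection{Lower-closed specifications}

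A \emph{lower-closed specification} is a set $\phi$ that is lower closed in $Y^\omega$. The system \emph{satisfies} $\phi$ if the output sequence of every trajectory belongs to $\phi$.

\subsection{Monotone control systems}

Consider the system
\[
\Sigma:\quad x(k+1)=f(x(k),u(k),d(k)),
\]
where $f:X\times U\times D\to E$ and $X^o\subseteq X\subseteq E\subseteq\mathbb{R}^n$. The following hypotheses of \cite[Theorem~2]{source} are in force throughout.

\begin{assumption}\label{ass}
The map $f$ is monotone, that is, $f(x,u,d)\le f(y,v,e)$ whenever $x\le y$, $u\le v$ and $d\le e$. The set $X$ is lower closed in $E$, the input set is $U=[\lo U,\hi U]$, and the disturbance set is $D=\bigcup_{j=1}^M[\lo d_j,\hi d_j]$.
\end{assumption}

The ambient set $E$ is arbitrary. The text of \cite{source} takes $E=\mathbb{R}^n$, while its Fig.~1 takes the nonnegative orthant, which allows $X$ to be bounded.

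The transition system of $\Sigma$ is $S_\Sigma=(X,X^o,U,\Delta,X,\mathrm{id})$, where
\begin{equation}\label{eq:delta}
\Delta(x,u)=
\begin{cases}
f(x,u,D) & \text{if } f(x,u,D)\subseteq X,\\
\emptyset & \text{otherwise.}
\end{cases}
\end{equation}

\begin{remark}\label{rem:enabled}
If $f$ maps into $X$, all inputs are enabled, as is assumed in \cite[Section~II]{source}. We do not require this. We require only that an enabled input keep all successors in $X$, for the system and for its abstractions. The proof in \cite{source} uses enabled inputs in the same way, and Section~\ref{sec:example} shows that \eqref{eq:main} can fail otherwise.
\end{remark}

\section{Behavioral Relationships}\label{sec:rel}

\subsection{The ASUAS relationship}

\begin{definition}[{\cite[Definition~3]{source}}]\label{def:asuas}
Let $S_1,S_2$ be transition systems and $\varepsilon\in\mathbb{R}^n_+$. A relation $\Rel\subseteq X_1\times X_2$ is an \emph{$\varepsilon$-ASUAS from $S_2$ to $S_1$} if:
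\begin{itemize}
\item[(i)] each initial state of $S_2$ is related to an initial state of $S_1$;
\item[(ii)] $H_1(s_1)\le H_2(s_2)+\varepsilon$ for all $(s_1,s_2)\in\Rel$;
\item[(iii)] $U_2\subseteq{\uparrow}U_1$, and if $(s_1,s_2)\in\Rel$ and $v$ is enabled at $s_2$, then every $u\in U_1$ with $u\le v$ is enabled at $s_1$;
\item[(iv)] for all such $s_1,s_2,u,v$, each state in $\Delta_1(s_1,u)$ is related to a state in $\Delta_2(s_2,v)$.
\end{itemize}
We write $S_2\asu^\varepsilon S_1$ when such a relation exists.
\end{definition}

\subsection{Refinement of controllers}

This subsection serves only to translate \eqref{eq:main} into a statement about controllers.

Following \cite{source}, a \emph{controller} for $S$ is a transition system $C$ with $U_C\subseteq U_S$, together with an $\varepsilon$-ASUAS $\Rel_C$ from $C$ to $S$ for some $\varepsilon$. To exclude vacuous controllers, we ask that $C$ have an initial state and an enabled input at each state. The \emph{closed loop} $C\times S$ has the pairs $(s,c)\in\Rel_C$ as states, with output $H_S(s)$. A pair is initial if both its entries are. The successors of $(s,c)$ under $v\in U_C$ are the pairs $(s',c')\in\Rel_C$ with $c'\in\Delta_C(c,v)$ and $s'\in\Delta_S(s,u)$ for some $u\le v$.

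We say that $C$ \emph{enforces} $\phi$ if $C\times S$ satisfies $\phi$, and that $C$ \emph{starts at} $s$ if some pair $(s,c)$ is initial.

\begin{proposition}\label{prop:refine}
Let $\Rel$ be a $0$-ASUAS from $S_2$ to $S_1$, two systems with the same output set, and let $\phi$ be a lower-closed specification. From a controller $C$ enforcing $\phi$ on $S_2$, one obtains a controller $C'$ enforcing $\phi$ on $S_1$. If $C$ starts at $s_2$, then $C'$ starts at every initial $s_1$ with $(s_1,s_2)\in\Rel$.
\end{proposition}

\begin{proof}
Let $T=C\times S_2$. Let $C'$ be $T$ with its inputs relabeled: the input set is the compact set $U_1\cap{\downarrow}U_C$, and the successors under $w$ are the successors in $T$ under all $v\ge w$. Relate $s_1$ to the state $(s_2,c)$ of $C'$ when $(s_1,s_2)\in\Rel$. Conditions (i) and (ii) are inherited from $\Rel$, the inputs of $C'$ lie in $U_1$, and the claim on starting states is immediate. By (i) for $\Rel_C$, the system $C'$ has an initial state.

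Let $(s_2,c)\in\Rel_C$ and let $v$ be enabled at $c$. By (iii) and (iv) for $\Rel_C$,
\begin{itemize}
\item[$(*)$] $v$ is enabled at $s_2$, and each $s_2'\in\Delta_2(s_2,v)$ extends to a pair $(s_2',c')\in\Delta_T((s_2,c),v)$.
\end{itemize}
Some $w\in U_1$ lies below $v$, so $C'$ has an enabled input at $(s_2,c)$. Conversely, any input $w$ enabled there lies below such a $v$. If $(s_1,s_2)\in\Rel$ and $u\in U_1$ satisfies $u\le w\le v$, then $u$ is enabled at $s_1$, and each $s_1'\in\Delta_1(s_1,u)$ is related by $\Rel$ to some $s_2'\in\Delta_2(s_2,v)$. With $(*)$, this gives (iii) and (iv), so $C'$ is a controller for $S_1$.

Each trajectory of $C'\times S_1$ projects to a trajectory of $T$ whose outputs are at least as large. Since $\phi$ is lower closed, $C'$ enforces it.
\end{proof}

\begin{remark}
Using the abstract closed loop as a controller is the standard construction \cite{tabuada}, also adopted in \cite[Theorem~1]{source}. That theorem assumes $U_C\subseteq U_1$, which need not hold when $S_2=S_\Sigma$ and $S_1$ has finitely many inputs. The relabeling removes this assumption.
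\end{remark}

\section{Complete Model-Based Abstractions}

\subsection{Comparing upper and lower abstractions}\label{sec:proof}

We use the construction of \cite{source}, without asking that anything be finite.

\begin{definition}\label{def:disc}
A \emph{discretization} of $\Sigma$ is a triple $\pi=(P,V,W)$ such that:
\begin{itemize}
\item $P$ is a cover of $X$ by subsets, called \emph{cells}, and each cell $q$ has \emph{corners} $\lo q,\hi q\in X$ with $q\subseteq[\lo q,\hi q]$;
\item $V\subseteq U$ is compact and contains $\lo U$;
\item $W\subseteq D\subseteq{\downarrow}W$.
\end{itemize}
The \emph{upper abstraction} $\Up(\pi)$ has states $P$, inputs $V$, output set $X$ and output map $q\mapsto\hi q$. A cell is initial if it meets $X^o$. The successors of $q$ under $v$ are the cells meeting $f(\hi q,v,W)$ if this set lies in $X$; otherwise there are none. The \emph{lower abstraction} $\Lo(\pi)$ is defined in the same way, with $\lo q$ in place of $\hi q$.
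\end{definition}

We use two kinds of discretization.
\begin{itemize}
\item In a \emph{sparse} discretization $\pi$, the cells form a finite partition of $X$ into intervals $[\lo q,\hi q]\subseteq X$, the set $V$ is finite and contains $\lo U$ and $\hi U$, and $W=\{\hi d_1,\dots,\hi d_M\}$. Boundary points may be shared by adjacent cells or assigned to one of them. Then $\Up_\Sigma:=\Up(\pi)$ and $\Lo_\Sigma:=\Lo(\pi)$ are the upper- and lower-sparse abstractions of \cite{source}.
\item In the \emph{exact} discretization $\pi_0$, the cells are the singletons $\{x\}$, with both corners equal to $x$, and $V=U$, $W=D$. Identifying $\{x\}$ with $x$, the transition rule of Definition~\ref{def:disc} becomes \eqref{eq:delta}, so
\begin{equation}\label{eq:exact}
\Up(\pi_0)=S_\Sigma=\Lo(\pi_0).
\end{equation}
\end{itemize}

\begin{theorem}\label{thm:compare}
Under Assumption~\ref{ass}, any two discretizations $\pi_1,\pi_2$ of $\Sigma$ satisfy $\Up(\pi_2)\asu^0\Lo(\pi_1)$.
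\end{theorem}

\begin{proof}
Write $\pi_i=(P_i,V_i,W_i)$, and relate $p\in P_1$ to $q\in P_2$ when $\lo p\le\hi q$. This is condition (ii). An initial cell $q$ contains some $x\in X^o$. Any $p\ni x$ is then initial and $\lo p\le x\le\hi q$, which gives (i). Also $V_2\subseteq{\uparrow}V_1$, because $\lo U\in V_1$.

Let $\lo p\le\hi q$, let $v$ be enabled at $q$, and let $u\in V_1$ with $u\le v$. For each $d\in W_1$, choose $e\in W_2$ with $d\le e$. By monotonicity,
\begin{equation}\label{eq:key}
x:=f(\lo p,u,d)\ \le\ f(\hi q,v,e)=:y\in X .
\end{equation}
As $X$ is lower closed, all these points $x$ lie in $X$, which gives (iii). A successor $p'$ of $p$ under $u$ contains one of them. Any cell $q'\in P_2$ containing the corresponding $y$ is a successor of $q$ under $v$, and $\lo{p'}\le x\le y\le\hi{q'}$. This gives (iv).
\end{proof}

\begin{corollary}[{\cite[Theorem~2]{source}}]\label{cor:main}
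Under Assumption~\ref{ass}, upper- and lower-sparse abstractions of $\Sigma$, on the same partition or on different ones, satisfy
\[
\Up_\Sigma\asu^0 S_\Sigma\asu^0\Lo_\Sigma .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:exact}, the first relation is Theorem~\ref{thm:compare} with $\pi_1=\pi_0$, and the second is Theorem~\ref{thm:compare} with $\pi_2=\pi_0$.
\end{proof}

It follows that $(\Up_\Sigma,\Lo_\Sigma)$ is a \emph{complete abstraction pair} in the sense of \cite{source}.

\begin{corollary}\label{cor:pair}
Let Assumption~\ref{ass} hold and let $\phi\subseteq X^\omega$ be a lower-closed specification. Every controller enforcing $\phi$ on $\Up_\Sigma$ refines to one enforcing $\phi$ on $S_\Sigma$. If no controller enforces $\phi$ on $\Lo_\Sigma$, then none does on $S_\Sigma$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:refine} to the two relations of Corollary~\ref{cor:main}, and take the contrapositive for the second.
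\end{proof}

\subsection{The gap between the two abstractions}\label{sec:gap}

Fix one sparse discretization $\pi=(P,V,W)$. Let $\Sigma_\varepsilon$ be $\Sigma$ with an additional additive disturbance in $[-\varepsilon,\varepsilon]$. The upper corner of this disturbance is $\varepsilon$, so $\Lo_{\Sigma_\varepsilon}$ is the lower abstraction built on $\pi$ from the map $f+\varepsilon$. We assume that the partition preserves order:
\begin{equation}\label{eq:order}
x\in p,\quad y\in q,\quad x\le y\quad\Longrightarrow\quad\hi p\le\hi q .
\end{equation}
This is \cite[Assumption~4(ii)]{source}, and it holds for Cartesian grids with half-open cells. The next proof uses the relation chosen in \cite{source}. By estimating $f$ within a single cell, it avoids \cite[Assumption~4(i)]{source}.

\begin{proposition}[{\cite[Theorem~3]{source}}]\label{prop:gap}
Let Assumption~\ref{ass} and \eqref{eq:order} hold, and let $f$ be continuously differentiable with $0\le\partial f_i/\partial x_j\le\alpha_{ij}$. If $\hi q-\lo q\le\eta$ for all $q\in P$ and $\varepsilon_i\ge\sum_j\alpha_{ij}\eta_j$ for all $i$, then
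\[
\Lo_{\Sigma_\varepsilon}\asu^\eta\Up_\Sigma\asu^0\Lo_\Sigma .
\]
\end{proposition}

\begin{proof}
The second relation is Theorem~\ref{thm:compare} with $\pi_1=\pi_2=\pi$. For the first, relate a state $p$ of $\Up_\Sigma$ to a state $q$ of $\Lo_{\Sigma_\varepsilon}$ when $\hi p\le\hi q$. The input sets coincide, (i) holds with $p=q$, and (ii) follows from $\hi q\le\lo q+\eta$. For related $p,q$, an input $v$ enabled at $q$, $u\le v$ and $d\in W$, monotonicity and the mean value theorem on $[\lo q,\hi q]$ give
\[
x:=f(\hi p,u,d)\le f(\hi q,v,d)\le f(\lo q,v,d)+\varepsilon=:y\in X .
\]
Hence $x\in X$, which gives (iii). By \eqref{eq:order}, any cells $p'\ni x$ and $q'\ni y$ are related, which gives (iv).
\end{proof}

\section{Complete Data-Driven Abstractions}\label{sec:data}

Samples of a monotone map bound it from both sides, as exploited in \cite{makdesi}. Following \cite[Section~V]{source}, fix a sparse discretization, let $D=[\lo d,\hi d]$, and suppose that finitely many samples $x_k'=f(x_k,u_k,\hi d)$ are given. Put
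\begin{align*}
Q^+(q,u)&=\{x\in X: x\le x_k' \text{ whenever } (\hi q,u)\le(x_k,u_k)\},\\
Q^-(q,u)&=\{x\in X: x\ge x_k' \text{ whenever } (\lo q,u)\ge(x_k,u_k)\}.
\end{align*}
The data-driven abstractions $\Up_{\mathcal D}$ and $\Lo_{\mathcal D}$ differ from $\Up_\Sigma$ and $\Lo_\Sigma$ only in their transitions. In $\Up_{\mathcal D}$, the successor of $q$ under $u$ is the cell with the greatest upper corner among those meeting $Q^+(q,u)$. In $\Lo_{\mathcal D}$, it is the cell with the least lower corner among those meeting $Q^-(q,u)$. As in \cite{source}, the definition presupposes that these cells exist.

\begin{proposition}[{\cite[Theorem~4]{source}}]\label{prop:data}
Let Assumption~\ref{ass} hold with $D=[\lo d,\hi d]$. Suppose that $f$ maps into $X$ and that $\Up_{\mathcal D}$ and $\Lo_{\mathcal D}$ are defined. Then
\[
\Up_{\mathcal D}\asu^0\Up_\Sigma\asu^0 S_\Sigma\asu^0\Lo_\Sigma\asu^0\Lo_{\mathcal D}.
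\]
\end{proposition}

\begin{proof}
The inner relations are Corollary~\ref{cor:main}. For the outer ones, relate cells by the order of their outputs, as in \cite{source}. The four abstractions have the same initial states and inputs, and all inputs are enabled, so only (iv) needs proof. Let $u\le v$.

If $\hi p\le\hi q$, then $f(\hi p,u,\hi d)\in Q^+(q,v)$ by monotonicity. So every successor of $(p,u)$ in $\Up_\Sigma$ meets $Q^+(q,v)$, and its upper corner is at most that of the successor of $(q,v)$ in $\Up_{\mathcal D}$.

If $\lo p\le\lo q$, then $f(\lo q,v,\hi d)\in Q^-(p,u)$. So every successor of $(q,v)$ in $\Lo_\Sigma$ meets $Q^-(p,u)$, and its lower corner is at least that of the successor of $(p,u)$ in $\Lo_{\mathcal D}$.
\end{proof}

\section{Example}\label{sec:example}

We show why the rule in Remark~\ref{rem:enabled} is needed when $f$ can leave $X$. Take $E=\mathbb{R}_+$, $X=[0,2]$, $X^o=U=\{0\}$, $D=\{0\}\cup\{1\}$ and
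\[
f(x,u,d)=d\,(2+x),
\]
with the cells $q=[0,1]$ and $[1,2]$. Assumption~\ref{ass} holds.

Suppose that successors outside $X$ were simply discarded. The input would be enabled everywhere, thanks to $d=0$. The system could move from $0$ to $2$. In $\Up_\Sigma$, the only initial cell $q$ would have itself as its only successor, since $f(1,0,0)=0$ and $f(1,0,1)=3\notin X$. A $0$-ASUAS from $\Up_\Sigma$ to $S_\Sigma$ would contain $(0,q)$ by (i), and hence $(2,q)$ by (iv). This contradicts (ii), because $\hi q=1$. Under Definition~\ref{def:disc}, the input is instead disabled at $q$, and Corollary~\ref{cor:main} applies.

\section{Conclusion}

Under Assumption~\ref{ass}, the inequality \eqref{eq:key} compares every upper abstraction of a monotone system with every lower one. Because the system belongs to both families, this single comparison gives both halves of the main theorem of \cite{source}. We also derived its consequences for controllers and the two companion results stated in Propositions~\ref{prop:gap} and~\ref{prop:data}. The sampling-density and sample-size estimates of \cite[Section~V-B]{source} are separate results and have not been revisited.

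\end{document}
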